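\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\depth}{depth}
\DeclareMathOperator{\Cov}{Cov}

\title{Where does strong guidance land?\\ Sharp rates and limit points for convex bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a mixture of bounded densities on two disjoint intervals, Chidambaram, Gatmiry, Chen, Lee and Lu showed that the probability flow ODE with guidance parameter $w$ ends within $O(1/\sqrt{\ln w})$ of the far edge of the target interval. They asked whether, for two convex bodies, it selects the points of one body farthest from the other. We find the true rate in every dimension and answer their question.

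The distance from the sample to the boundary of the target is $e^{-\Theta(w)}$ when the time horizon $T$ is at least $\frac12\ln w$, and $e^{-\Theta(\ln^2 w)}$ when $T$ is fixed. We give the rate for all intermediate horizons, matching tail bounds, and exact constants in regular cases. The answer to the question is no in general. For long horizons the sample approaches a face of the body selected by an explicit ODE, and this face can miss the farthest point even for uniform densities. For short horizons the sample does approach the farthest points, provided the distance to the other class has no other stationary point.
\end{abstract}

\section{Introduction}

Guidance \cite{DN,HS} steers a diffusion model towards a class by adding $w$ times the difference between the conditional and unconditional scores to the conditional drift. Large $w$ produces less diverse and more exaggerated members of the class. The sampler does not follow the noising process of the corresponding tilted distribution \cite{BN,CGCLL}, so its output has to be understood from the dynamics. This paper is about the following question.
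\begin{center}
\emph{Which points does strong guidance select, and how close to the boundary does it get?}
\end{center}

\paragraph{The example of two intervals.}
Take an equal mixture of densities on $[\alpha_1,\alpha_2]$ and $[-\alpha_2,-\alpha_1]$, each bounded between positive constants, and guide towards the right interval with horizon $T\ge2\ln2$. The main theorem of Chidambaram et al.\ \cite[Theorems 1 and 4]{CGCLL} says that for large $w$ the output $X$ satisfies
\begin{equation}\label{eq:old}
0<\alpha_2-X<32\alpha_2/\sqrt{\ln w}\qquad\text{with probability }1-e^{-\Omega(w)}.
\end{equation}
Their concluding section asks whether, for bounded densities on two disjoint convex bodies, the sample likewise tends to the points of the target that are farthest from the other body.

We work in a setting that contains this one (Assumption~\ref{as}). The target class lives on a convex body $K_+\subset\RR^d$, and the support of the other class has convex hull $K_-$ disjoint from $K_+$. Write $\depth(X)=\dist(X,\partial K_+)$. Our first result replaces \eqref{eq:old} by a two-sided estimate.

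\begin{theorem}[Rate, informal; see Theorem~\ref{thm:rate}]\label{thm:i1}
In every dimension, with probability tending to one as $w\to\infty$,
\[
\ln\frac1{\depth(X)}=\begin{cases}\Theta(w)&\text{if }T\ge\frac12\ln w,\\[2pt]
\Theta\bigl(e^{2T}\ln^2(1+we^{-2T})\bigr)&\text{if }2\ln2\le T\le\frac12\ln w.\end{cases}
\]
The upper bound on the depth fails with probability at most $e^{-w/4}$. Moreover, for every $T\geq2\ln2$ we have $\depth(X)\le e^{-\Omega(\ln^2w)}$ with probability at least $1-e^{-w^2/4}$.
\end{theorem}

For two intervals these statements hold for $\alpha_2-X$, so the last one improves the distance and the probability in \eqref{eq:old} simultaneously. The same threshold $T\approx\frac12\ln w$ governs where on the boundary the sample lands.

\begin{theorem}[Location, informal; see Theorems~\ref{thm:long}, \ref{thm:short} and \ref{thm:ex}]\label{thm:i2}
Let $w\to\infty$.
\begin{itemize}[leftmargin=*]
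\item \textbf{Long horizons.} If $we^{-2T}$ has a finite limit, then $X$ approaches the face of $K_+$ exposed by a deterministic vector $V$, which is the limit of an explicit ODE.
\item \textbf{Short horizons.} If $we^{-2T}\to\infty$ and every stationary point of $\max_{x\in K_+}\dist(x,K_-)$ is a maximizer, then $X$ approaches the farthest points. For fixed $T$ and any strongly convex $K_+$, it approaches the set of stationary points.
\item \textbf{Counterexamples.} For a pair of rectangles, $X$ stays away from the farthest point with probability at least $1/2$ for all $w$ and $T$. For uniform densities on two half discs, $X$ tends to the farthest point for every fixed $T$, and to a different point for $T=\infty$.
\end{itemize}
\end{theorem}

In the original example we obtain exact exponents with no additional hypothesis.

\begin{corollary}[Two intervals]\label{cor}
In the setting of \eqref{eq:old}, for every initial point, as $w\to\infty$,
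\[
\ln\frac1{\alpha_2-X}\sim\frac{e^{2T}-1}{2(\alpha_1+\alpha_2)^2}\,\ln^2w\quad(T\text{ fixed}),\qquad\qquad
\ln\frac1{\alpha_2-X}\sim\frac{V^2}{2}\,w\quad(T=\infty).
\]
For uniform densities, $V$ does not depend on the intervals. It is the limit (about $0.93$) of the solution of $\upsilon'(s)=1/(1+e^{s\upsilon(s)})$, $\upsilon(0)=0$.
\end{corollary}

\subsection{Related work}

\paragraph{Comparison to Chidambaram et al.\ \cite{CGCLL}.}
We take from this work the splitting of the drift into a conditional term and a guidance term (their Lemma 1), and the picture of an outward push followed by a return. They also find a displacement of order at least $\sqrt w$ for a mixture of two Gaussians on the line. Their proof for intervals rests on scalar comparisons. We replace these by an almost monotone quantity and by the geometry of projections, both of which are available in any dimension. Their threshold on $w$ is explicit, while ours is not.

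\paragraph{Comparison to Cao et al.\ \cite{CWC} and Liu and Zuazua \cite{LZ}.}
Cao, Wu and Chandramoorthy prove that for disjoint convex supports, with target density bounded below, the distance from the guided trajectory to the target support tends to zero. Liu and Zuazua describe the terminal accumulation points for general signed mixtures of scores. Related support and attraction results appear in \cite{Az,CSW}. These works fix $w$ and let the noise vanish. They do not address where in the support the sample lies as $w\to\infty$. Controlling the time derivative of a potential by a posterior relative entropy, under a small-ball condition, is a device of \cite{LZ} that also underlies our Lemma~\ref{lem:odds}.

\paragraph{Other analyses of guidance, and implicit bias.}
Guidance is known to raise classification confidence in several senses \cite{Wu,LJ,Az}. Closed forms for the guided law exist in special Gaussian models \cite{BN,PYPJ}. Our argument for short horizons adapts the monotone normalized margin from the study of gradient descent on separable data \cite{So,LL}. We know of no earlier improvement of the rate in \eqref{eq:old}, and of no earlier answer to the question about convex bodies.

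\section{Preliminaries and proof overview}

\subsection{Setting and notation}

\paragraph{Mixture models.}
Let $p=\pi_+p^++\pi_-p^-$ be a probability measure on $\RR^d$, with $\pi_\pm>0$.

\begin{assumption}\label{as}
The law $p^+$ is supported on a convex body $K_+$, where its density lies between two positive constants. The law $p^-$ has compact support, whose convex hull $K_-$ is disjoint from $K_+$. There are $c_0,k>0$ such that $p^-(B(x,\rho))\ge c_0\rho^k$ for all $x\in\operatorname{supp}p^-$ and $0<\rho\le1$.
\end{assumption}

The small-ball condition holds for finitely supported laws and for densities bounded below on a finite union of convex bodies. In particular it also holds for $p^+$. We call the target \emph{regular} if $d=1$, or if its density is continuous on $K_+$ and every boundary point belongs to a ball of fixed radius contained in $K_+$. Regularity is needed only for exact constants.

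Let $\delta=\dist(K_+,K_-)>0$, and choose $D$ with $K_\pm\subset B(0,D/2)$. For $v\in\RR^d$ put
\[
h_\pm(v)=\max_{x\in K_\pm}v\cdot x,\qquad F_\pm(v)=\{x\in K_\pm:v\cdot x=h_\pm(v)\},\qquad G=h_+-h_-,
\]
and write $\hat v=v/|v|$. The function $G$ is positively homogeneous and $D$-Lipschitz. Positive constants $c,C$ depend only on $p^\pm,\pi_\pm$ unless we say otherwise. Throughout, $w\geq1$.

\paragraph{The guided ODE.}
Let $a_t=e^{t-T}$ and $b_t=\sqrt{1-a_t^2}$. Let $p_t$ and $p_t^\pm$ be obtained from $p$ and $p^\pm$ by scaling by $a_t$ and convolving with $N(0,b_t^2I)$. As in \cite{CGCLL}, the sampler is
\begin{equation}\label{eq:ode}
x'(t)=x(t)+(w+1)\nabla\ln p_t^+(x(t))-w\nabla\ln p_t(x(t)),\qquad x(0)=\xi\sim N(0,I),
\end{equation}
and its output is $X=\lim_{t\uparrow T}x(t)$. We call $\xi$ the seed. We allow $T\in[2\ln2,\infty]$, where $T=\infty$ means $r_0=0$ in Lemma~\ref{lem:ode} below. The relevant scales are
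\[
r_0=(e^{2T}-1)^{-1/2}<1,\quad \tau_0=\sqrt w\,r_0,\quad\lambda_0=\max(1,\tau_0),\quad
R(\lambda)=\sqrt w\,\frac{\ln(1+\lambda)}{\lambda},\quad R=R(\lambda_0).
\]
The function $R(\lambda)$ is decreasing, and $\frac12\ln w\le R\le\sqrt w$.

\subsection{Intuition: guidance as a shift of the seed}

In suitable coordinates the sampler is $y'=m_++g$, where $m_+$ is the conditional denoiser and $g$ is the guidance term. Nearly all of $\int g$ is delivered while the noise level is still fairly high. The sampler therefore behaves like the unguided one started from the \emph{effective seed} $\zeta=y(r_0)+\int g$.

In the first phase we follow the posterior log-odds of the target class, divided by the signal amplitude. This quantity grows at rate at least $\delta|g|$ up to an integrable error, and $g$ is exponentially small once it is large. Together these facts give $|\zeta|\asymp R$.

In the second phase the particle starts about $|\zeta|$ noise standard deviations outside $K_+$. The square of that number falls by a constant amount each time the noise is halved. So the particle enters $K_+$ when the noise has size $e^{-\Theta(|\zeta|^2)}$, and this is how deep it gets. It enters near the face exposed by $\zeta$. Sections~\ref{sec:long} and \ref{sec:short} then study the direction of $\zeta$.

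\section{Distance to the boundary}

\begin{theorem}[Sharp rate and tails]\label{thm:rate}
Under Assumption~\ref{as} there are $c,C,w_0$ such that the following holds for all $w\ge w_0$ and $T\in[2\ln2,\infty]$. For every seed the output $X$ exists and lies in $K_+$. Moreover:
\begin{enumerate}[label=(\alph*)]
\item With probability at least $1-e^{-R^2/4}$, we have $e^{-CR^2}\le\depth(X)\le e^{-cR^2}$.
\item For every $\lambda\in[\lambda_0,\sqrt w]$,
\[
\PP\bigl(\depth(X)>e^{-cR(\lambda)^2}\bigr)\le e^{-w\lambda^2/4},\qquad
\PP\bigl(\depth(X)>e^{-CR(\lambda)^2}\bigr)\ge e^{-Cw\lambda^2}.
\]
\end{enumerate}
If $d=1$, the same holds with $\depth(X)$ replaced by the distance from $X$ to the endpoint of $K_+$ farther from $K_-$.
\end{theorem}

Theorem~\ref{thm:i1} follows from (a), and from (b) with $\lambda=\lambda_0$ and $\lambda=\sqrt w$. The proof of Theorem~\ref{thm:rate} is assembled at the end of this section.

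\subsection{Reformulating the ODE}

For $r\ge0$ and $y\in\RR^d$, let $\E_\pm$ denote expectation under the posterior $e^{\Phi-\psi_\pm}dp^\pm$, where
\[
\Phi(x)=ry\cdot x-\tfrac12r^2|x|^2,\qquad \psi_\pm(r,y)=\ln\int e^{\Phi}\,dp^\pm .
\]
Define
\[
m_\pm=\E_\pm x,\qquad\Delta=m_+-m_-,\qquad L=\ln(\pi_+/\pi_-)+\psi_+-\psi_-,\qquad\Lambda=L/r\quad(r>0).
\]
Since $m_\pm\in K_\pm$, we always have $\delta\le|\Delta|\le D$.

\begin{lemma}[Change of variables]\label{lem:ode}
In the variables $r=a_t/b_t\in[r_0,\infty)$ and $y=x(t)/b_t$, equation \eqref{eq:ode} becomes
\begin{equation}\label{eq:y}
y'(r)=m_++g,\qquad g=\frac{w\Delta}{1+e^{L}},\qquad y(r_0)=y_0:=\sqrt{1+r_0^2}\;\xi .
\end{equation}
The vector field is bounded by $2Dw$ and is $Cwr$-Lipschitz in $y$. Also $X=\lim_{r\to\infty}y(r)/r$.
\end{lemma}

\begin{proof}
We have $\nabla\ln p_t^+=(a_tm_+-x)/b_t^2$ and $\nabla\ln p_t=(a_tm-x)/b_t^2$, where $m=m_+-\Delta/(1+e^L)$ is the posterior mean under $p$. Hence $x'(t)=(a_t(m_++g)-a_t^2x)/b_t^2$. From $a_t'=a_t$ and $b_t'=-a_t^2/b_t$ we get $dy/dt=a_t(m_++g)/b_t^3$ and $dr/dt=a_t/b_t^3$, which gives \eqref{eq:y}. The field equals $(1+w)m_+-wm$, so its Jacobian is $r((1+w)\Cov_+-w\Cov)$ in terms of the posterior covariances. Finally $b_t=(1+r^2)^{-1/2}$.
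\end{proof}

For $r>0$, let $P$ be the Euclidean projection of $y/r$ onto $K_+$, and put
\[
z=y-rP,\qquad\omega=r\,z\cdot(P-m_+).
\]
Then $z\cdot(x-P)\le0$ for all $x\in K_+$. The next lemma collects standard estimates for log-concave measures in the form we need.

\begin{lemma}[Posterior estimates]\label{lem:post}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item We have $0\le\omega\le C$ and $\E_+|x-P|^2\le C/r^2$.
\item If $r\ge1$ and $|n|=1$, then $h_+(n)-n\cdot m_+\ge c/(r(1+|z|))$.
\item If the target is regular and $d\ge2$, then $\omega\to1$ as $\min(|z|,r/|z|)\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
The posterior is proportional to $e^{-f}dp^+$, where
\[
f(x)=r\,z\cdot(P-x)+\tfrac12r^2|x-P|^2 .
\]
Both terms of $f$ are nonnegative on $K_+$. The posterior is within constant factors of the probability measure $\mu\propto e^{-f}\mathbf 1_{K_+}dx$.

(a) Since $f((x+P)/2)\le f(x)/2$, a change of variables gives $\int_{K_+}e^{-f/2}\le2^d\int_{K_+}e^{-f}$. Jensen's inequality yields $\E_\mu f\le2d$, and so $\E_+f\le C$.

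(b) Fix a ball $B(x_0,\rho)\subset K_+$ and put $\eta=c_1/(r(1+|z|))$. The set $U=\{x\in K_+:f(x)\le4d\}$ has $\mu(U)\ge1/2$, and $|\nabla f|\le r|z|+r\sqrt{8d}$ on $U$. So on $U$ the map $x\mapsto x+\eta(x_0-x)$ increases $f$ by at most $Cc_1$. Its Jacobian is $(1-\eta)^d$. For small $c_1$ the image of $U$ therefore has $\mu$-measure at least $1/4$. On this image the nonnegative function $h_+(n)-n\cdot x$ is at least $\eta\rho$.

(c) Substitute $x=P-s\hat z/(r|z|)+u/r$ with $u\perp z$. Then $\omega=\E_+s$ and $f=s+s^2/(2|z|^2)+|u|^2/2$. The domain of integration lies in $\{s\ge0\}$. An interior ball of radius $\rho$ through $P$ must have center $P-\rho\hat z$, so the domain contains $\{s^2/|z|^2+|u|^2\le2\rho sr/|z|\}$. In the limit these sets exhaust $\{s>0\}$. By uniform continuity, $p^+(x)/p^+(P)\to1$ for fixed $(s,u)$. Dominated convergence gives $\E_+s\to\int_0^\infty se^{-s}ds=1$.
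\end{proof}

We now show that $\Lambda$ is close to $G(y)$ and is almost increasing along the flow.

\begin{lemma}[Log-odds inequality]\label{lem:odds}
Let $\ell=\ln(2+r+r|y|)$. For $r>0$,
\begin{equation}\label{eq:laplace}
0\le h_\pm(y)-y\cdot m_\pm\le C(r+\ell/r),\qquad|\Lambda-G(y)|\le C(r+\ell/r).
\end{equation}
In particular $|\Lambda|\le C(|y|+r+1/r)$. Along any solution of \eqref{eq:y},
\begin{equation}\label{eq:key}
\Lambda'\ge|\Delta|\,|g|-C\ell/r^2 .
\end{equation}
\end{lemma}

\begin{proof}
The function $\Phi$ is $B$-Lipschitz on $B(0,D/2)$, with $B=1+r|y|+Dr^2$. Integrating over the ball of radius $1/B$ around a maximizer of $\Phi$ on $\operatorname{supp}p^\pm$ gives
\[
\psi_\pm\ge\max_{\operatorname{supp}p^\pm}\Phi-C\ell\ge rh_\pm(y)-Cr^2-C\ell .
\]
The quantity $H_\pm=\E_\pm\Phi-\psi_\pm$ is a relative entropy, so $0\le H_\pm\le C\ell$. Also $\psi_\pm\le\E_\pm\Phi\le r\,y\cdot m_\pm\le rh_\pm(y)$. This proves \eqref{eq:laplace}.

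Along a solution, $\psi_\pm'=y\cdot m_\pm-r\E_\pm|x|^2+r\,m_\pm\cdot y'$. Therefore
\[
(\psi_\pm/r)'=\frac{H_\pm}{r^2}-\frac12\E_\pm|x|^2+m_\pm\cdot y'
=\frac{H_\pm}{r^2}+\frac12|m_+|^2-\frac12\E_\pm|x-m_+|^2+m_\pm\cdot g .
\]
Subtracting the two identities,
\[
\Lambda'=\Delta\cdot g+\frac{H_+-H_--\ln(\pi_+/\pi_-)}{r^2}+\frac12\E_-|x-m_+|^2-\frac12\E_+|x-m_+|^2 .
\]
Here $\Delta\cdot g=|\Delta||g|$, and the last expectation is at most $C/r^2$ by Lemma~\ref{lem:post}(a).
\end{proof}

\subsection{Analyzing the first phase}

Write $\tau=\sqrt w\,r$, so that $rR(\tau)=\ln(1+\tau)$. Let $I(r)=\int_r^\infty|g|$ be the guidance still to come at time $r$.

\begin{lemma}[Guidance switches off]\label{lem:off}
Suppose $r\ge r_0$, $\tau\ge1$ and $|y(r)|\le(2+2D)wr$. Then
\[
I(r)\le CR(\tau)+C\max(0,-\Lambda(r)).
\]
If also $r\le1$, then $I(r)\le C(R(\tau)+|y(r)|)$.
\end{lemma}

\begin{proof}
By the speed bound in Lemma~\ref{lem:ode}, $|y(s)|\le(2+2D)ws$ for all $s\ge r$. Hence $\ell\le C\ln(1+\sqrt w\,s)$ at time $s$. The error term in \eqref{eq:key} therefore has integral at most $\eta:=C_1R(\tau)$ over $[r,\infty)$, and we may take $C_1\ge2$.

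Let $r'\in[r,\infty]$ be the first time at which $\Lambda\ge2\eta$. By \eqref{eq:key}, $\delta\int_r^{r'}|g|\le3\eta+\max(0,-\Lambda(r))$. After $r'$ we have $\Lambda\ge\eta$, so
\[
\int_{r'}^\infty|g|\le\int_r^\infty Dwe^{-\eta s}\,ds\le\frac{Dw}{\eta(1+\tau)^2}\le\frac{D}{\eta r^2}\le CR(\tau).
\]
For the last claim, use $|\Lambda|\le C(|y|+r+1/r)$ and $r\le1/r\le R(\tau)/\ln2$.
\end{proof}

Before it switches off, guidance drives the log-odds up, whatever the seed.

\begin{lemma}[Outward push]\label{lem:push}
There is a constant $A_0$ with the following property. If $\lambda\ge\lambda_0$ and $|y_0|\le2\lambda\sqrt w$, then
\[
\Lambda(r)\ge R(\tau)\quad\text{and}\quad I(r)\le CR(\tau)\qquad\text{for all }\tau\ge A_0\lambda .
\]
\end{lemma}

\begin{proof}
For $\tau\ge\lambda$ we have $|y|\le2\lambda\sqrt w+2Dwr\le(2+2D)wr$. So Lemma~\ref{lem:off} applies, and it is enough to prove the bound on $\Lambda$. In this range \eqref{eq:key} gives
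\[
\Lambda'\ge w\Bigl(\frac{\delta^2}{1+e^{r\Lambda}}-\frac{C\ln(1+\tau)}{\tau^2}\Bigr).
\]
Hence there is a constant $A_1\geq1$ such that, for $\tau\ge A_1\lambda$,
\[
\Lambda'\ge\frac{\delta^2w}4\ \text{ when }\Lambda\le0,\qquad\qquad
\Lambda'\ge\frac{\delta^2\sqrt w}{2r}\ \text{ when }\Lambda\le R(\tau).
\]
As $R(\tau)$ decreases, each of the inequalities $\Lambda\ge0$ and $\Lambda\ge R(\tau)$ persists once it holds. At $\tau=A_1\lambda$ we have $|\Lambda|\le Cwr$, so $\Lambda\ge0$ after $r$ has grown by a constant factor. Since $R(\tau)\le\sqrt w$, we have $\Lambda\ge R(\tau)$ after a further factor $e^{2/\delta^2}$.
\end{proof}

Taking $\lambda$ large shows that $g$ is integrable for every seed. We can thus define the effective seed:
\begin{equation}\label{eq:zeta}
\zeta=y_0+\int_{r_0}^\infty g\,dr,\qquad\text{which satisfies}\qquad|y(r)-\zeta|\le I(r)+Dr .
\end{equation}
From now on $w$ is large. Call the seed \emph{admissible} if $|y_0|\le(2+2D)w$, and put $r_*=(\ln w)^{2/3}$. For admissible seeds, Lemma~\ref{lem:push} with $\lambda=(1+D)\sqrt w$ gives
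\begin{equation}\label{eq:star}
\Lambda(r_*)\ge0,\qquad I(r_*)\le C(\ln w)^{1/3},\qquad I(w)\le1,\qquad|y(r_*)-\zeta|\le Cr_* .
\end{equation}
We will twice use the following elementary bound. Suppose $B\ge1$, $rB\ge1$ and $|y(s)|\le C(B+s)$ for all $s\ge r$. Then $\ell\le C\ln(1+sB)$ at time $s$, so
\begin{equation}\label{eq:refined}
\sup_{s\ge r}\frac{\ell}{s}+\int_r^\infty\frac{\ell}{s^2}\,ds\le CB\,\frac{\ln(1+rB)}{rB}.
\end{equation}

\begin{lemma}[The effective seed is large]\label{lem:large}
If $\lambda_0\le\lambda\le(1+D)\sqrt w$ and $|y_0|\le2\lambda\sqrt w$, then $|\zeta|\ge cR(\lambda)$. In particular $|\zeta|\ge c\ln w$ for every admissible seed.
\end{lemma}

\begin{proof}
Let $A\ge\max(A_0,2)$ be a constant to be chosen. Put $r_1=A\lambda/\sqrt w$ and $B=R(A\lambda)$, so that $B\ge R(\lambda)/A\ge c\ln w/A$. If $|\zeta|\ge B$ we are done. Otherwise \eqref{eq:zeta} and Lemma~\ref{lem:push} give $|y(s)|\le C(B+s)$ for $s\ge r_1$, with $C$ independent of $A$. Since $r_1B\ge\ln(1+A)$, estimate \eqref{eq:refined} lets us fix $A$ so that the error term in \eqref{eq:key} has integral at most $B/2$ over $[r_1,\infty)$.

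We have $\Lambda(r_1)\ge B$ by Lemma~\ref{lem:push}, and $r_1\le r_*$ for large $w$. Hence
\[
B/2\le\Lambda(r_*)\le C(|y(r_*)|+r_*)\le C(|\zeta|+r_*).
\]
As $r_*=o(B)$, this proves the lemma.
\end{proof}

\subsection{Analyzing the second phase}

We now follow the projection $P$ and the normal displacement $z$ along the trajectory.

\begin{lemma}[Motion of the projection]\label{lem:proj}
For every seed, $X$ exists and lies in $K_+$. For $s\ge r>r_0$,
\begin{equation}\label{eq:proj}
|X-P(r)|\le\frac{C+I(r)}r,\qquad|z(s)|\le|z(r)|+I(r).
\end{equation}
For almost every $r$,
\begin{equation}\label{eq:z}
\bigl(\tfrac12|z|^2\bigr)'=z\cdot g-\omega/r .
\end{equation}
\end{lemma}

\begin{proof}
The functions $P$ and $z$ are locally Lipschitz, and $rP'+z'=m_+-P+g$ almost everywhere. For all $r,s$ we have $z(r)\cdot(P(s)-P(r))\le0$. Letting $s\to r$ from both sides gives $z\cdot P'=0$, and hence \eqref{eq:z}. Since $\omega\ge0$, the bound on $|z(s)|$ follows.

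Adding the same inequality with $r$ and $s$ exchanged gives $z'\cdot P'\ge0$. So $r|P'|\le|m_+-P|+|g|\le C/r+|g|$, by Lemma~\ref{lem:post}(a). Thus $P$ converges at the stated rate. As $z$ is bounded, $y/r=P+z/r$ has the same limit.
\end{proof}

\begin{lemma}[From the effective seed to the output]\label{lem:out}
Uniformly in $T$ and in admissible seeds, as $w\to\infty$:
\begin{enumerate}[label=(\alph*)]
\item $h_+(\hat\zeta)-\hat\zeta\cdot X=o(1)$ and $G(\hat\zeta)\ge-o(1)$.
\item $e^{-C|\zeta|^2}\le\depth(X)\le e^{-c|\zeta|^2}$.
\item If the target is regular, $\ln(1/\depth(X))=(\frac12+o(1))|\zeta|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $N=|\zeta|$. Lemma~\ref{lem:large} gives $r_*=o(N)$.

(a) By \eqref{eq:star} and \eqref{eq:proj}, $|z(r_*)-\zeta|=o(N)$ and $|X-P(r_*)|=o(1)$. The first claim follows because $P(r_*)\in F_+(z(r_*))$. At time $r_*$ we have $\ell\le C\ln w$. So \eqref{eq:laplace} and \eqref{eq:star} give $G(\zeta)\ge\Lambda(r_*)-Cr_*\ge-o(N)$.

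(b) Fix $M\ge1$, and let $r_M$ be the first time after $r_*$ at which $|z|=M$. Between $r_*$ and $r_M$ we have $c\le\omega\le C$, by Lemma~\ref{lem:post}(a) and by Lemma~\ref{lem:post}(b) with $n=\hat z$. After $r_*$ we have $|z|\le2N$, so $\int_{r_*}^\infty|z||g|=o(N^2)$. Integrating \eqref{eq:z} shows that $r_M<\infty$ and
\begin{equation}\label{eq:omega}
\int_{r_*}^{r_M}\omega\,\frac{dr}r=\bigl(\tfrac12+o(1)\bigr)N^2 .
\end{equation}
Thus $cN^2\le\ln r_M\le CN^2$. In particular $r_M\ge w$ and $I(r_M)\le1$. It remains to show that, for a constant $Q$ depending on $M$,
\begin{equation}\label{eq:depth}
1/(Qr_M)\le\depth(X)\le C/r_M ;
\end{equation}
then (b) is the case $M=1$.

The upper bound follows from \eqref{eq:proj}, since $P(r_M)\in\partial K_+$. For the lower bound, fix a unit vector $n$ and let $\chi(r)=rh_+(n)-n\cdot y(r)$. Then $\chi(r_M)\ge-M$. For $r\ge r_M$, \eqref{eq:proj} gives $|z|\le M+1$ and $|y-rX|\le M+C$. So Lemma~\ref{lem:post}(b) gives $\chi'\ge c/((M+2)r)-|g|$. At $r=Qr_M$ we obtain
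\[
r\,(h_+(n)-n\cdot X)\ge\chi(r)-|y-rX|\ge\frac{c\ln Q}{M+2}-2M-C\ge1
\]
if $Q$ is large. Minimizing over $n$ proves \eqref{eq:depth}.

(c) We claim that
\begin{equation}\label{eq:sharp}
\Bigl|\int_{r_*}^{r_M}\omega\,\frac{dr}r-\ln r_M\Bigr|\le\eps_M\ln r_M+o(N^2),\qquad\text{where }\eps_M\to0\text{ as }M\to\infty .
\end{equation}
Part (c) then follows from \eqref{eq:omega} and \eqref{eq:depth}, by letting $w\to\infty$ and then $M\to\infty$.

Suppose $d\ge2$. The interval $[r_*,2MN]$ contributes $O(\ln(MN))$ to the integral. On $[2MN,r_M]$ we have $\min(|z|,r/|z|)\ge M$, so Lemma~\ref{lem:post}(c) gives \eqref{eq:sharp}.

Suppose $d=1$. On $[r_*,r_M]$ the point $P$ is a fixed endpoint, and $f=r|z||x-P|+r^2|x-P|^2/2$. The density bounds give $Z:=\int e^{-f}dp^+\asymp1/(r|z|)$ and $r^2\E_+|x-P|^2\le C/|z|^2$. Using \eqref{eq:z},
\[
(\ln Z)'=-\frac\omega r-\omega\frac{|z|'}{|z|}-r\,\E_+|x-P|^2=-\frac\omega r+O\Bigl(\frac1{M^2r}+|g|\Bigr).
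\]
Integrating from $r_*$ to $r_M$ gives \eqref{eq:sharp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Existence of $X\in K_+$ is in Lemma~\ref{lem:proj}. We use that $|y_0|\le2|\xi|$, and that $\PP(|\xi|>u)\le e^{-u^2/4}$ for large $u$.

If $|\xi|\le\lambda\sqrt w$, the seed is admissible and Lemma~\ref{lem:large} gives $|\zeta|\ge cR(\lambda)$. Lemma~\ref{lem:out}(b) then gives the first inequality in (b).

Suppose $|\xi|\le R$, and let $r=\lambda_0/\sqrt w\le1$. Either $r=r_0$, or $r=1/\sqrt w$ and $R=\sqrt w\ln2$. In both cases $|y(r)|\le CR$ and $|y(r)|\le(2+2D)wr$. Lemma~\ref{lem:off}, \eqref{eq:zeta} and Lemma~\ref{lem:large} give
\begin{equation}\label{eq:size}
cR\le|\zeta|\le CR\qquad\text{whenever }|\xi|\le R .
\end{equation}
Now (a) follows from Lemma~\ref{lem:out}(b).

For the second inequality in (b), put $r_1=\lambda/\sqrt w\in[r_0,1]$. Solve \eqref{eq:y} backwards from $y(r_1)=0$ to get an initial value $y_0^\circ$ with $|y_0^\circ|\le2D\lambda\sqrt w$. By Lemma~\ref{lem:ode}, the flow from $r_0$ to $r_1$ is $e^{C\lambda^2}$-Lipschitz. So $|y(r_1)|\le1$ on the event $|y_0-y_0^\circ|\le e^{-C\lambda^2}$, which has probability at least $e^{-Cw\lambda^2}$. On this event the seed is admissible, and Lemma~\ref{lem:off} and \eqref{eq:zeta} give $|\zeta|\le CR(\lambda)$. Apply Lemma~\ref{lem:out}(b) once more.

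Finally let $d=1$, with $K_+$ to the right of $K_-$. Then $G(-1)\le-\delta$. For admissible seeds, Lemma~\ref{lem:out}(a) forces $\hat\zeta=1$ and $X=\max K_+-o(1)$. Hence $\depth(X)=\max K_+-X$ for all the seeds used above.
\end{proof}

\section{Long horizons}\label{sec:long}

When $\tau_0$ stays bounded, the push takes place at $r\asymp w^{-1/2}$. At this scale the posteriors are essentially exponential tilts of $p^\pm$. Define
\[
q(\theta)=\frac{\pi_+\int e^{\theta\cdot x}\,dp^+(x)}{\int e^{\theta\cdot x}\,dp(x)} .
\]
The gradient $\nabla\ln q(\theta)$ is $1-q(\theta)$ times the difference between the means of the $\theta$-tilts of $p^+$ and $p^-$. It is bounded and Lipschitz.

\begin{theorem}[Limit for long horizons]\label{thm:long}
Under Assumption~\ref{as}, for each $\bar\tau\in[0,\infty)$ the solution of
\begin{equation}\label{eq:Y}
Y'(\tau)=(\nabla\ln q)(\tau Y(\tau)),\qquad Y(\bar\tau)=0,
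\end{equation}
converges as $\tau\to\infty$ to a vector $V\ne0$. Fix any seed, and let $w\to\infty$ with $\tau_0\to\bar\tau$. Then $\dist(X,F_+(V))\to0$. If the target is regular, then also $\ln(1/\depth(X))\sim\frac12|V|^2w$.
\end{theorem}

\begin{proof}
Let $Y_w(\tau)=y(\tau/\sqrt w)/\sqrt w$. Then $Y_w'=m_+/w+\Delta/(1+e^L)$, and the exponent in the posteriors is $\Phi=\tau Y_w\cdot x-\tau^2|x|^2/(2w)$. So on bounded intervals of $\tau$, the vector field for $Y_w$ differs from that of \eqref{eq:Y} by $O(1/w)$. Since $Y_w(\tau_0)\to0$, Gr\"onwall's inequality gives $Y_w(\tau)\to Y(\tau)$ for every $\tau>\bar\tau$.

By \eqref{eq:zeta} and Lemma~\ref{lem:push}, for all large $\tau$,
\[
\limsup_{w\to\infty}\bigl|\zeta/\sqrt w-Y(\tau)\bigr|\le C\ln(1+\tau)/\tau .
\]
Hence $Y(\tau)$ is Cauchy, and its limit $V$ is also the limit of $\zeta/\sqrt w$. Here $R\asymp\sqrt w$, so \eqref{eq:size} gives $V\ne0$. Both conclusions now follow from Lemma~\ref{lem:out}.
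\end{proof}

\paragraph{Translates.}
Suppose $\pi_\pm=\frac12$, $\bar\tau=0$, and $p^+$ is the translate of $p^-$ by a vector $u$. Then \eqref{eq:Y} reads $Y'=u/(1+e^{\tau u\cdot Y})$. Its solution is $Y(\tau)=\upsilon(|u|\tau)\hat u$, with $\upsilon$ as in Corollary~\ref{cor}. Thus $V=\upsilon(\infty)\hat u$. Points of $F_+(u)$ are at distance $|u|$ from $K_-$, which is the maximum over $K_+$. So in this case guidance does find the farthest points, in agreement with the experiment on two squares in \cite[Figure 1]{CGCLL}.

\section{Short horizons}\label{sec:short}

When $\tau_0\to\infty$, most of the push happens before the noise level has changed appreciably, and it acts as gradient ascent on $\Lambda\approx G$. Let $\Pi_-$ be the projection onto $K_-$. The stationary points of the problem $\max_{x\in K_+}\dist(x,K_-)$ form the compact set
\[
\Sigma=\{x\in K_+:\ x\in F_+(x-\Pi_-x)\},
\]
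which contains all farthest points. Let $\gamma_{\min}$ and $\gamma_{\max}$ be the least and greatest values of $\dist(\cdot,K_-)$ on $\Sigma$. We call $K_+$ \emph{strongly convex} if $v\cdot(x-x')\ge c|x-x'|^2$ for all unit $v$, all $x\in F_+(v)$ and all $x'\in K_+$.

\begin{theorem}[Limit for short horizons]\label{thm:short}
Under Assumption~\ref{as}, fix any seed and let $w\to\infty$ with $\tau_0\to\infty$.
\begin{enumerate}[label=(\alph*)]
\item We have $\liminf\dist(X,K_-)\ge\gamma_{\min}$.
\item If $\gamma_{\min}=\gamma_{\max}=\gamma$, then $X$ approaches the set of farthest points. If in addition the target is regular, then $\ln(1/\depth(X))\sim2R^2/\gamma^2$.
\item If $T$ is fixed and $K_+$ is strongly convex, then $\dist(X,\Sigma)\to0$.
\end{enumerate}
\end{theorem}

The hypotheses in the first sentence of the theorem stay in force for the next three lemmas. We have $r_0R=\ln(1+\tau_0)\to\infty$ and $r_*=o(R)$. Lemma~\ref{lem:off} gives $I(r_0)\le CR$, so \eqref{eq:refined} applies with $B=R$ and $r=r_0$. Consequently the error term in \eqref{eq:key} has total integral $o(R)$. By \eqref{eq:laplace}, uniformly on $[r_0,r_*]$,
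\begin{equation}\label{eq:approx}
\Lambda=G(y)+o(R),\qquad y\cdot m_\pm=h_\pm(y)+o(R).
\end{equation}
In particular $\Lambda(r_0)=o(R)$ and $\Lambda(r_*)=G(\zeta)+o(R)$.

Let $\Delta^\perp$ be the component of $\Delta$ orthogonal to $y$. It detects stationary points, because for unit $v$ and $\gamma>0$,
\begin{equation}\label{eq:stat}
x_\pm\in F_\pm(v),\ \ x_+-x_-=\gamma v\quad\Longrightarrow\quad x_-=\Pi_-x_+,\ \ x_+\in\Sigma,\ \ \dist(x_+,K_-)=\gamma .
\end{equation}

\begin{lemma}[Final margin]\label{lem:margin}
We have $G(\zeta)=(2+o(1))R$.
\end{lemma}

\begin{proof}
Fix $\eps\in(0,1)$ and let $w$ be large. Suppose $\Lambda(r_*)\le(2-2\eps)R$. By \eqref{eq:key}, $\Lambda\le(2-\eps)R$ on $[r_0,r_*]$. Thus $L\le(2-\eps/2)\ln(1+\tau_0)$ on $[r_0,(1+\eps/4)r_0]$. This gives
\[
I(r_0)\ge c\,\eps r_0\,w\,\tau_0^{-2+\eps/2}=c\,\eps\,\tau_0^{\eps/2}/r_0,
\]
contradicting $I(r_0)\le CR$. So $G(\zeta)\ge(2-2\eps-o(1))R$.

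If $\Lambda<(2+\eps)R$ throughout $[r_0,r_*]$, the upper bound is immediate. Otherwise $\Lambda(r')=(2+\eps)R$ for some $r'\le r_*$, and $\Lambda\ge2R$ afterwards. Then $I(r')\le Dwe^{-2Rr_0}/(2R)\le D/(r_0^2R)=o(R)$. By \eqref{eq:zeta} and \eqref{eq:approx}, $G(\zeta)=(2+\eps+o(1))R$.
\end{proof}

\begin{lemma}[Normalized margin]\label{lem:norm}
We have $\liminf G(\hat\zeta)\ge\gamma_{\min}$.
\end{lemma}

\begin{proof}
Let $S(r)=\int_{r_0}^r|g|$. By \eqref{eq:star} and \eqref{eq:size}, $cR\le S(r_*)\le CR$. Fix a small $\sigma>0$, and let $J=\{r\le r_*:S(r)\ge\sigma R\}$. On $J$ we have $\Lambda\ge(\delta-o(1))S$ by \eqref{eq:key}. Using \eqref{eq:approx} for the lower bound, $(\delta/D-o(1))S\le|y|\le(1+o(1))S$. So the normalized margin $\phi=\Lambda/|y|$ satisfies
\[
\delta-o(1)\le\phi\le D+o(1),\qquad\hat y\cdot\Delta=\phi+o(1),\qquad\phi(r_*)=G(\hat\zeta)+o(1).
\]
Since $|y|'=\hat y\cdot m_++|g|\,\hat y\cdot\Delta/|\Delta|$, inequality \eqref{eq:key} gives
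\[
|y|\,\phi'=\Lambda'-\phi|y|'\ge\frac{|g|}{|\Delta|}\bigl(|\Delta^\perp|^2-o(1)\bigr)-\frac{C\ell}{r^2}-C .
\]
The negative terms have integral $o(R)$, while $|y|\ge c\sigma R$. Hence, uniformly over $r_1<r_2$ in $J$,
\begin{equation}\label{eq:phi}
\phi(r_2)-\phi(r_1)\ge\frac1{2D}\int_{r_1}^{r_2}|\Delta^\perp|^2\,\frac{S'}{S}\,dr-o(1).
\end{equation}

Suppose $\phi(r_*)\le\gamma_{\min}-2\eps$ along a subsequence, for some $\eps>0$. By \eqref{eq:phi}, eventually $\phi\le\gamma_{\min}-\eps$ on all of $J$. By \eqref{eq:approx}, every limit point of $(\hat y,m_+,m_-)$ along times in $J$ lies in the compact set
\[
\bigl\{(v,x_+,x_-):\ |v|=1,\ x_\pm\in F_\pm(v),\ \delta\le v\cdot(x_+-x_-)\le\gamma_{\min}-\eps\bigr\}.
\]
By \eqref{eq:stat}, $x_+-x_-$ is never parallel to $v$ on this set. So eventually $|\Delta^\perp|\ge c_\eps$ on $J$, where $c_\eps>0$ does not depend on $\sigma$. Now \eqref{eq:phi} gives $D+o(1)\ge c_\eps^2\ln(c/\sigma)/(2D)$, which is false for small $\sigma$.
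\end{proof}

For fixed $T$ we can say more, by comparing with a single gradient flow that does not depend on $w$.

\begin{lemma}[Stationary direction]\label{lem:dir}
Suppose $T$ is fixed and $K_+$ is strongly convex. Then every sequence $w\to\infty$ has a subsequence along which $\hat\zeta$ converges to a vector $v$ with $F_+(v)\subset\Sigma$.
\end{lemma}

\begin{proof}
In this proof constants may depend on $T$ and $\xi$, and $R\asymp\ln w$.

\emph{The frozen flow.} Let $d\bar y/ds=\Delta(r_0,\bar y)$ with $\bar y(0)=y_0$. Since $\nabla_y\Lambda=\Delta$, the function $\Lambda(r_0,\bar y)$ increases at rate $|\Delta|^2\ge\delta^2$. So for large $s$ we have $|\bar y|\asymp s$, and $\bar\phi=\Lambda(r_0,\bar y)/|\bar y|$ lies between positive constants. By \eqref{eq:laplace}, $\Lambda-\bar y\cdot\Delta=O(\ln s)$, and therefore
\[
\frac{d\bar\phi}{ds}=\frac{|\Delta^\perp|^2}{|\bar y|}+O\Bigl(\frac{\ln s}{s^2}\Bigr).
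\]
It follows that $\int^\infty|\Delta^\perp|^2\,ds/s<\infty$ along $\bar y$. Given $c_1>0$, we can thus choose $s_w\in[\frac12c_1\ln w,c_1\ln w]$ at which $\Delta^\perp\to0$. Pass to a subsequence along which $(\bar y/|\bar y|,m_+,m_-)$, evaluated at $s_w$, converges to some $(v,x_+,x_-)$. By \eqref{eq:laplace}, $x_\pm\in F_\pm(v)$ and $x_+-x_-=\gamma v$, with $\gamma=\lim\bar\phi(s_w)>0$. By \eqref{eq:stat} and strong convexity, $F_+(v)=\{x_+\}\subset\Sigma$.

\emph{Tracking.} Parametrize the true trajectory by $s(r)=\int_{r_0}^rw/(1+e^L)$. While $s\le c_1\ln w$ and $r\le1$, we have $|y|+|L|\le C(1+s)$. If $c_1$ is small, then $dr/ds\le w^{-1/2}$ in this range. So $s$ does reach $c_1\ln w$, with $r-r_0\le w^{-1/2}\ln w$. Since $|\partial_r\Delta|\le C(1+|y|)$, up to that time $dy/ds=\Delta(r_0,y)+O(w^{-1/3})$. Gr\"onwall's inequality gives $|y-\bar y|\le Cw^{-1/3}e^{Cs}=o(1)$ there, again if $c_1$ is small.

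\emph{Stability.} We have $s(r_*)\le I(r_0)/\delta\le CR$. For $s\in[s_w,s(r_*)]$ put
\[
\nu=|\bar y(s_w)|+\gamma(s-s_w),\qquad u=y-\nu v-\int_{r_0}^rm_+ .
\]
Then $\nu\asymp R$, $|u|\le CR$, $u(s_w)=o(R)$ and $du/ds=(m_+-x_+)-(m_--x_-)$. By \eqref{eq:approx}, $y\cdot(m_\pm-x_\pm)\ge-o(R)$. Substituting $y=\nu v+u+o(R)$ gives
\[
u\cdot(m_\pm-x_\pm)\ge\nu\,v\cdot(x_\pm-m_\pm)-o(R).
\]
With the minus sign, the right side is at least $-o(R)$. With the plus sign it is at least $cR|m_+-x_+|^2-o(R)$, so $|m_+-x_+|\le C|u|/R+o(1)$. Hence $d|u|^2/ds\le C|u|^2/R+o(R)$. Gr\"onwall's inequality gives $u=o(R)$ at time $r_*$. Thus $\zeta=\nu v+o(R)$, and $\hat\zeta\to v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:short}]
For any unit $v$ we have $\dist(X,K_-)\ge v\cdot X-h_-(v)$. Taking $v=\hat\zeta$ and using Lemma~\ref{lem:out}(a),
\[
\gamma_{\max}\ge\dist(X,K_-)\ge G(\hat\zeta)-o(1).
\]
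So Lemma~\ref{lem:norm} gives (a), and by compactness the first claim in (b). In the setting of (b) it also gives $G(\hat\zeta)\to\gamma$. Then $|\zeta|\sim2R/\gamma$ by Lemma~\ref{lem:margin}, and Lemma~\ref{lem:out}(c) completes (b). Part (c) follows from Lemma~\ref{lem:dir} and Lemma~\ref{lem:out}(a).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The target is regular, $\Sigma=\{\alpha_2\}$ and $\gamma=\alpha_1+\alpha_2$. A fixed seed is admissible for large $w$, so $\depth(X)=\alpha_2-X$. For fixed $T$ we have $R\sim\ln w/(2r_0)$, and Theorem~\ref{thm:short}(b) gives the first formula. The remaining claims are Theorem~\ref{thm:long} with $\bar\tau=0$ and the computation for translates.
\end{proof}

\section{Guidance can miss the farthest point}

We finish with two planar examples, both with $\pi_\pm=\frac12$. The first shows that the hypothesis of Theorem~\ref{thm:short}(b) cannot be dropped. The second shows that this hypothesis does not suffice for long horizons.

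\begin{theorem}[Counterexamples]\label{thm:ex}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let $p^+$ be uniform on $[1,2]\times[-2,2]$. Let $p^-$ be supported on $[-2,-1]\times[-1,\frac12]$, with density proportional to $5$ where $x_2\ge0$ and to $1$ where $x_2<0$. The unique farthest point is $(2,2)$, but $\PP(X_2\le0)\ge\frac12$ for all $w\ge1$ and all $T$.
\item Let $p^\pm$ be uniform on $K_+=\{x:|x-(2,0)|\le1,\ x_2\le0\}$ and $K_-=-K_+$. The unique farthest point is $(3,0)$. Fix any seed and let $w\to\infty$. If $\tau_0\to\infty$, then $X\to(3,0)$. If $\tau_0\to\bar\tau<\infty$, then $X$ converges to a deterministic point with negative second coordinate.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) On $K_+$ we have $\dist(x,K_-)^2=(x_1+1)^2+\dist(x_2,[-1,\frac12])^2$, which is maximal only at $(2,2)$. Both posteriors are product measures. When $y_2=0$, the second coordinate of $m_+$ vanishes, and that of $m_-$ has the sign of
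\[
5\int_0^{1/2}ue^{-r^2u^2/2}\,du-\int_0^1ue^{-r^2u^2/2}\,du=\int_0^{1/2}u\bigl(5e^{-r^2u^2/2}-4e^{-2r^2u^2}\bigr)\,du>0 .
\]
So $y_2'<0$ whenever $y_2=0$. If $\xi_2<0$, then $y_2$ stays negative and $X_2\le0$.

(b) For $x\in K_+$, the vector $v=x+(1,0)$ has $v_1>0\ge v_2$, so $\Pi_-x=(-1,0)$. Every nonzero $v$ with $v_2\le0$ has $F_+(v)=\{(2,0)+\hat v\}$. Thus $x\in\Sigma$ exactly when $v-\hat v=(3,0)$, which means $x=(3,0)$. Theorem~\ref{thm:short}(b) settles the case $\tau_0\to\infty$.

Every tilted mean of $p^+$ has negative second coordinate, and every tilted mean of $p^-$ has positive second coordinate. Hence $Y_2'<0$ in \eqref{eq:Y}, and $V_2<0$. By Theorem~\ref{thm:long}, $X\to(2,0)+\hat V$.
\end{proof}

\section{Conclusion}

For a convex target separated from the other class, strong guidance acts by replacing the seed with a vector $\zeta$ of length $\Theta(R)$. The sample lies at depth $e^{-\Theta(|\zeta|^2)}$, near the face exposed by $\zeta$. Both the length and the direction of $\zeta$ change character when $T$ passes $\frac12\ln w$. In particular, lengthening the horizon can change which point the sampler selects.

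Our results concern exact scores and continuous time, and the constants depend on the data and on the dimension. It would be useful to quantify that dependence, to allow nonconvex or overlapping classes, and to decide whether Theorem~\ref{thm:short}(c) holds for almost every seed without strong convexity.

\end{document}
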